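# Learning Without Known Blocking Pairs: Player-Optimal Rewards from Stable Exploration in Two-Sided Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a centralized matching market in which $N$ players learn their preferences over $K$ arms from bandit feedback. The platform may never impose a matching that the confidence intervals already show to be unstable. Earlier work treats this restriction as an obstacle to player-optimal outcomes, and either drops it or introduces transfers. We show that neither step is needed. We give polynomial-time algorithms that obey the restriction in every round and learn to give each player at least her optimal stable reward. One stops after $\tilde O(NK/\Delta^2)$ matchings, where $\Delta$ is a reward gap. Another has player-optimal regret $O((N^2/\Delta^2+K/\Delta)\ln T)$, and we prove a matching lower bound. In contrast, the restriction allows the optimal stable matching itself to be identified with polynomially small error if and only if the arms' preferences are acyclic. Tolerating one blocking agent per round removes this obstacle.

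## 1 Introduction

Stability [10] is the reason agents accept the decisions of a matching platform. When preferences are learned over time, a platform cannot be sure that a matching is stable. It can still avoid matchings against which some pair of agents has statistical proof. We call such exploration *stable*.

Liu, Mania and Jordan [17] run Deferred Acceptance on upper confidence bounds. Their exploration is stable, but in a market with three players it gets stuck at the player-pessimal stable matching. Cen and Shah [5] read this as a conflict between stability and optimal regret, and resolve it with transfers. Athanasopoulos, George and Dimitrakakis [1] use the same market to argue against exploring only potentially stable matchings. They allow arbitrary matchings, while noting that some applications may not tolerate them. This raises the question:

> ***What can a platform achieve if it never imposes a matching that is known to be unstable?***

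Our contributions are the following.

**(1) Explore or dominate.** From any valid confidence intervals, we compute a potentially stable matching that either samples an unresolved pair or gives every player at least her optimal stable reward (Sections 4 and 5).

**(2) Pure exploration.** With high probability, $\tilde O(NK/\Delta^2)$ rounds of stable exploration find a matching of the second kind (Section 5).

**(3) Optimal regret.** Stable exploration achieves player-optimal regret $O((N^2/\Delta^2+K/\Delta)\ln T)$ (Section 6). This rate is optimal. For $K=N$, stability costs a factor of order $N$ (Section 7).

**(4) Identification.** The matching found may have a blocking pair that no agent can certify. We show that this is unavoidable exactly when the arms' preferences contain a cycle in the sense of Ergin [8] (Section 7).

**(5) Few blocking agents.** Suppose the objections of $k\ge1$ agents may be ignored in each round. For $K=N$, the optimal number of rounds spent away from the optimal stable matching is $\Theta(N^2\ln T/(k\Delta^2))$ (Section 8).

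## 2 Related Work

Bandit learning in matching markets goes back to Das and Kamenica [6]. Centralized UCB [17] has logarithmic player-pessimal regret but can have linear player-optimal regret. Kong and Li [14] obtain player-optimal regret $O(K\ln T/\Delta^2)$, and Kong, Wang and Li [15] obtain $O((N^2/\Delta^2+K/\Delta)\ln T)$. Both explore in round-robin fashion, without requiring the explored matchings to be stable. The pure exploration algorithms of [1, 2, 11, 18] and the super-stability algorithm of [4] do not require this either. Transfers are used in [5, 12].

The negative results of [5, 17] concern stability under one point of the confidence region, its upper corner. We allow any point, as in the discussion of potentially stable matchings in [1]. We know of no earlier algorithm with sublinear player-optimal regret in general markets under this restriction.

Our main subroutine comes from school choice. Kesten [13] improves Deferred Acceptance by letting *interrupters* waive priorities that bring them no benefit. Tang and Yu [19] organize this by fixing the students at underdemanded schools first. Faenza and Zhang [9] implement it with rotations, which are related to the stable improvement cycles of [7]. Rotations are also used to find optimal stable matchings from comparison queries [3].

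Algorithm 1 has the same structure as these methods, with confidence intervals deciding which claims are waived. The new parts are its treatment of unresolved pairs and its guarantee, which refers to true preferences that it never learns.

## 3 Problem Setting

### 3.1 Stable matchings

**Agents:** There are $N$ players $\mathcal P$ and $K\ge\max\{N,2\}$ arms $\mathcal A$.

**Preferences:** Each arm $a$ has a known strict order $\succ_a$ over the players, and prefers any player to being unmatched. Each player $p$ has distinct unknown means $\mu_{p,a}$ and prefers larger means. The word *prefers* and the symbols $\succ_p,\succeq_p$ always refer to true preferences. The word *ranks* refers to an order $\pi_p$ chosen by an algorithm.

**Matchings:** A matching $m$ assigns a distinct arm $m(p)$ to every player. We write $m(a)$ for the partner of arm $a$.

**Stability:** A pair $(p,a)$ blocks $m$ if $a\succ_p m(p)$ and $p\succ_a m(a)$. A matching is stable if no pair blocks it. Player-proposing Deferred Acceptance, $DA(\pi)$, returns the player-optimal stable matching for the rankings $\pi$ [10]. Its output under the true preferences is $m^\star$, and we write $\mu_p^\star=\mu_{p,m^\star(p)}$. An arm is *spare* if it is unmatched in $m^\star$.

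### 3.2 Learning with potentially stable matchings

In round $t$ the platform plays a matching $m_t$. Each player $p$ observes and reports an independent reward in $[0,1]$ with mean $\mu_{p,m_t(p)}$. A pair with $n$ earlier samples has the interval
$$[L_{p,a},U_{p,a}]=[\hat\mu_{p,a}-r_{p,a},\ \hat\mu_{p,a}+r_{p,a}],$$
which is the whole line if $n=0$. We use either the fixed-confidence radius of [1] or the usual anytime radius:
$$r=\sqrt{\frac{\ln(4KNn^2/\delta)}{2n}}\quad\text{(R1)},\qquad\qquad r=\sqrt{\frac{\alpha\ln t}{n}}\quad\text{(R2)}.$$
The intervals are *valid* if they contain the true means. Under (R1), Hoeffding's inequality and a union bound show that they are valid in all rounds with probability at least $1-\delta$. We call this event $\mathcal E$.

**Definition 1 (Stable Exploration).** A pair $(p,a)$ is a *certified blocking pair* of $m$ if $p\succ_a m(a)$ and $L_{p,a}>U_{p,m(p)}$. A matching with no such pair is *potentially stable*. An algorithm is *stable* if every matching it plays is potentially stable in the round in which it is played.

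Equivalently, $m$ is potentially stable if no pair blocks it under some choice of means inside the intervals.

**Example 1 ([1, 17]).** Consider the following market.

| Players | Arms |
|---|---|
| $p_1: a_1\succ a_2\succ a_3$ | $a_1: p_2\succ p_3\succ p_1$ |
| $p_2: a_2\succ a_1\succ a_3$ | $a_2: p_1\succ p_2\succ p_3$ |
| $p_3: a_3\succ a_1\succ a_2$ | $a_3: p_3\succ p_1\succ p_2$ |

Here $m^\star$ matches each $p_i$ to $a_i$. Suppose all comparisons are resolved, except that $p_3$ has a wide interval for $a_1$ that contains her interval for $a_3$. If she ranks $a_1$ first, Deferred Acceptance makes $p_1$ and $p_2$ swap arms, and she still ends at $a_3$. No potentially stable matching contains $(p_3,a_1)$, so her doubt cannot be resolved.

### 3.3 Objectives and reward gap

The player-optimal regret of $p$ is $R_p(T)=\mathbb E\sum_{t\le T}(\mu^\star_p-\mu_{p,m_t(p)})$. We write $M(T)$ for the expected number of rounds $t\le T$ with $m_t\ne m^\star$. Following [1], an algorithm is *$\delta$-PCOS* if it stops and returns $m^\star$ with probability at least $1-\delta$.

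Let $A_p$ be the shortest initial segment of $p$'s true preference list whose arms cannot all be given to distinct players whom they prefer to $p$. Then $|A_p|\le N$. The *gap* of the market is
$$\Delta=\min_{p}\ \min_{a\in A_p}\ \min_{b\ne a}|\mu_{p,a}-\mu_{p,b}|.$$
It is at least the commonly used minimum gap among each player's best $N+1$ arms.

**Proposition 1.** *If $m$ is stable under rankings $\pi$, then no player $p$ ranks all of $A_p$ above $m(p)$. In particular, $m^\star(p)\in A_p$.*

*Proof.* The arms that $p$ ranks above $m(p)$ are held by distinct players whom they prefer to $p$. ∎

## 4 Settlement Algorithm

In Example 1, the optimism of $p_3$ harms the other players and earns her no sample. Our algorithm lets a player be optimistic only while this can still change her partner. After that she is *settled*, and keeps only the claims she can prove.

The input includes a set $D$ of *doubtful* pairs and rankings $\pi$ that are *consistent*: if $L_{p,a}>U_{p,b}$, then $p$ ranks $a$ above $b$. Given the current matching $m$ and the set $S$ of settled players,

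- a player $p\notin S$ *claims* every arm that she ranks above $m(p)$;
- a player $p\in S$ *claims* every arm $a$ with $L_{p,a}>U_{p,m(p)}$.

**Algorithm 1: Settle**

**Require:** intervals, consistent rankings $\pi$, doubtful pairs $D$

1. $m\leftarrow DA(\pi)$ and $S\leftarrow\emptyset$.
2. Add to $S$ every $p$ with $(p,m(p))\in D$.
3. If $S=\mathcal P$, return $m$.
4. For each $p\notin S$, let $\mathrm{next}(p)$ be the favorite claimant of arm $m(p)$, if it has a claimant.
5. If some $p\notin S$ has $\mathrm{next}(p)$ undefined or in $S$, add one such $p$ to $S$.
6. Otherwise choose a cycle of the map $\mathrm{next}$, and give $m(p)$ to $\mathrm{next}(p)$ for every $p$ on it.
7. Go to line 2.

**Lemma 1.** *Algorithm 1 returns a potentially stable matching $\hat m$ after $O(NK)$ iterations. Every pair of $D$ that is matched at some point belongs to $\hat m$. No player $p$ ranks all of $A_p$ above $\hat m(p)$.*

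*Proof.* Each iteration settles a player or moves some players up their rankings. This bounds the number of iterations and, with Proposition 1, gives the last statement. The second statement holds because settled players never move.

We maintain the invariant that every claimed arm is matched and prefers its partner to all its claimants. It holds after line 1. A player's set of claims shrinks when she moves up. By consistency, it also shrinks when she is settled. An arm on a cycle receives its favorite claimant. So the invariant is preserved, and when $S=\mathcal P$ it says that no certified blocking pair exists. ∎

Call the input *sound* if the intervals are valid and, for every $(p,a)\notin D$, player $p$ prefers $a$ to every arm that she ranks below $a$. Soundness says nothing about the position of a doubtful pair that is ranked too high. The next lemma is the core of the paper.

**Lemma 2 (Domination).** *Let the input be sound, and assume one of the following:*

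*(i) $\hat m$ contains no pair of $D$;*

*(ii) each $\pi_p$ sorts the arms by $U_{p,a}$, and every pair of $D$ in $\hat m$ has a spare arm.*

*Then $\mu_{p,\hat m(p)}\ge\mu^\star_p$ if $(p,\hat m(p))\notin D$, and $U_{p,\hat m(p)}\ge\mu^\star_p$ otherwise.*

*Proof.* By Lemma 1, a pair with a non-spare arm that is matched at any point is not in $D$. We also use soundness in the following form: if $(p,a)\notin D$ and $b\succ_p a$, then $p$ ranks $b$ above $a$.

***Step 1: the initial matching.*** Let $m_0=DA(\pi)$, and let $X$ be the set of players $x$ who rank $m^\star(x)$ above $m_0(x)$. Take $x\in X$ and put $b=m^\star(x)$. Since $m_0$ is stable under $\pi$, arm $b$ has a partner $y=m_0(b)$ with $y\succ_b x$. Since $m^\star$ is stable, $m^\star(y)\succ_y b$. The arm $b$ is not spare, so $(y,b)\notin D$, and hence $y\in X$.

The map $x\mapsto y$ is injective, so it permutes $X$. Therefore $m_0(X)=m^\star(X)$. Moreover, every $y\in X$ holds a pair outside $D$ and prefers $m^\star(y)$ to $m_0(y)$.

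Let $S_0$ be the set of players whose pair in $m_0$ is in $D$. It is disjoint from $X$. A player $p\notin X\cup S_0$ has $m_0(p)\succeq_p m^\star(p)$ by soundness. Her arm is not spare, since otherwise she would block $m^\star$ with it.

So only players in $S_0$ hold spare arms. They are settled at once, all cycles use non-spare arms, and no further pair of $D$ is ever matched. In case (i), $S_0$ is empty. In case (ii), each $p\in S_0$ lies outside $X$, so
$$U_{p,m_0(p)}\ge U_{p,m^\star(p)}\ge\mu_p^\star.\tag{1}$$

***Step 2: a witness.*** We show that, from the moment $S=S_0$, there is always a matching $w$ on the same arms as $m$ such that:

- (W1) $w(p)=m(p)$ for $p\in S$, and $w(p)\succeq_p m(p)$ for $p\notin S$.
- (W2) If $p\notin S$ prefers $a$ to $w(p)$, or $p\in S$ claims $a$, then $a$ is matched and $w(a)\succ_a p$.
- (W3) $w(p)\succeq_p m^\star(p)$ for $p\notin S_0$.

Initially, let $w$ equal $m^\star$ on $X$ and $m_0$ elsewhere. By Step 1, this is a matching that satisfies (W1) and (W3).

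Let $(p,a)$ be as in (W2). Then $p$ ranks $a$ above $m_0(p)$, by soundness in the first case and consistency in the second. She also prefers $a$ to $m^\star(p)$, by (W3) in the first case and (1) in the second. Hence both $m_0(a)$ and $m^\star(a)$ exist and are preferred by $a$ to $p$. One of them is $w(a)$, so (W2) holds.

***Step 3: maintaining the witness.*** We first prove:

> (∗) If $p\notin S$ and $w(p)\ne m(p)$, then $p'=\mathrm{next}(p)$ exists, $p'\notin S$, and $w(p')\succeq_{p'}m(p)$.

Put $a=m(p)$ and $q=w(a)\ne p$. By (W1), $q$ is unsettled and prefers $a$ to $m(q)$, so she claims $a$. Thus $p'$ exists and $p'\succeq_a q=w(a)$. Now (W2) shows that $p'\notin S$ and that $p'$ does not prefer $a$ to $w(p')$. This proves (∗).

Suppose line 5 settles $p$. By (∗), $w(p)=m(p)$. She prefers every arm that she still claims to $w(p)$, because the intervals are valid. So $w$ remains a witness.

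Suppose line 6 executes a cycle. The new pairs are outside $D$, so every player on the cycle prefers her new arm to her old one. There are two cases.

- *Some $p$ on the cycle has $w(p)\ne m(p)$.* Then (∗) gives $w(p')\succeq_{p'}m(p)\succ_{p'}m(p')$, so $w(p')\ne m(p')$. Repeating this around the cycle shows that (W1) holds for the new $m$. We keep $w$.
- *The matchings $w$ and $m$ agree on the cycle.* We execute the cycle in $w$ as well. This preserves (W1) and (W3), and it preserves (W2) for arms off the cycle. For an arm on the cycle, any player as in (W2) was a claimant before the move and is not its new partner. The new partner was the favorite claimant, so (W2) holds.

At termination, (W1) gives $w=\hat m$. The lemma follows from (W3) and (1). ∎

In Example 1, let $D=\{(p_3,a_1)\}$. Nobody claims $a_3$, so $p_3$ is settled and her claim on $a_1$ lapses. Then $p_1$ and $p_2$ swap back to $m^\star$.

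## 5 Stable Exploration Algorithm

We now choose $\pi$ and $D$ so that playing a doubtful pair always makes progress. When two intervals overlap, we place the doubt on the wider one. This requires no knowledge of $\Delta$.

**Algorithm 2: Stable Exploration**

**Require:** $\delta$, the arms' preferences, radius (R1)

1. Let $D$ contain each $(p,a)$ whose interval meets that of some $(p,b)$ with $b\neq a$ and $r_{p,b}\le r_{p,a}$.
2. Give $(p,a)$ the index $U_{p,a}$ if it is in $D$, and $L_{p,a}$ otherwise. Let $\pi_p$ sort by decreasing index, breaking ties in favor of $D$.
3. $\hat m\leftarrow\mathrm{Settle}(\pi,D)$.
4. If $\hat m$ contains no pair of $D$, return it. Otherwise play $\hat m$, update the intervals and go to line 1.

**Theorem 1.** *Algorithm 2 is stable and takes polynomial time per round. With probability at least $1-\delta$, it stops after*
$$O\left(NK\,\frac{\ln(KN/(\delta\Delta))}{\Delta^2}\right)$$
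*matchings and returns a potentially stable $\hat m$ with $\mu_{p,\hat m(p)}\ge\mu_p^\star$ for every player $p$.*

*Proof.* Each index lies in its interval, so $\pi$ is consistent and Lemma 1 gives stability. Assume $\mathcal E$, fix a player $p$, and drop her subscript.

*Correctness.* Let $(p,a)\notin D$ and let $b$ be ranked below $a$. If $(p,b)\in D$, then $U_b<L_a$ by the tie-breaking rule. Otherwise the two intervals are disjoint by the definition of $D$, and again $U_b<L_a$. So the input is sound, and Lemma 2(i) applies at termination.

*Sample complexity.* We show that every $(p,a)\in D\cap\hat m$ has $r_a\ge\Delta/4$. If the interval of $a$ meets that of an arm $b$ with $r_b\le r_a$, then $|\mu_a-\mu_b|\le4r_a$. This settles the case $a\in A_p$.

If $a\notin A_p$, Lemma 1 gives an arm $b\in A_p$ ranked below $a$, and $\mu_b\ge\mu_a+\Delta$. If $(p,b)\in D$, then $\mu_b\le U_b\le U_a\le\mu_a+2r_a$. Otherwise $L_b\le U_a$ and $U_b\ge\mu_b>L_a$, so the intervals meet. Then $r_b<r_a$, and $\Delta\le4r_a$.

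Thus every round samples a pair with radius at least $\Delta/4$. Under (R1), this happens $O(\ln(KN/(\delta\Delta))/\Delta^2)$ times per pair. ∎

**Remark 1.** The proof also applies when the players start with earlier samples, as in Example 1. If the output is truly stable, it equals $m^\star$. Otherwise it is a Pareto improvement on $m^\star$ for the players, and none of its blocking pairs is certified.

## 6 Settled UCB Algorithm

For regret minimization we rank by upper confidence bounds, as in [17], and then settle. Part (ii) of Lemma 2 shows that sampling spare arms does not harm the other players.

**Algorithm 3: Settled UCB**

**Require:** the arms' preferences, radius (R2) with $\alpha\ge6$

In each round $t$:

1. Let $\pi_p$ sort the arms by decreasing $U_{p,a}$.
2. Put $(p,a)$ in $D$ if it is unsampled, or if some $b$ ranked below $a$ has $\hat\mu_{p,b}+r_{p,b}/2\ge\hat\mu_{p,a}-r_{p,a}/2$.
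3. Play $m_t=\mathrm{Settle}(\pi,D)$.

**Theorem 2.** *Algorithm 3 is stable and takes polynomial time per round. For every player $p$ and every $T$,*
$$R_p(T)\le\frac{16\alpha N^2\ln T}{\Delta^2}+\frac{3\alpha K\ln T}{\Delta}+N^2+4K.$$
*The bound holds even if rounds with negative regret are counted as zero.*

*Proof.* Stability follows from Lemma 1. Call round $t$ *good* if $|\hat\mu-\mu|\le r/2$ for all sampled pairs. By Hoeffding's inequality and a union bound over pairs and sample sizes, this fails with probability at most $2NK/t^2$. The expected number of bad rounds is therefore at most $\sum_t\min\{1,2K^2/t^2\}\le3K$. In a good round the input is sound.

We claim that in a good round every $(p,a)\in D\cap m_t$ has $r_{p,a}\ge\Delta/4$. Assume the pair is sampled, and drop the subscript $p$. Every $b$ ranked below $a$ satisfies
$$\mu_b\le U_b\le U_a\le\mu_a+\tfrac32r_a.\tag{2}$$
If $a\notin A_p$, Lemma 1 provides such a $b$ in $A_p$, and the claim follows. If $a\in A_p$, take the arm $b$ from line 2. Then
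$$\hat\mu_a+r_a\ge\hat\mu_b+r_b\ge\hat\mu_a-r_a/2+r_b/2,$$
so $r_b\le3r_a$. Hence $\mu_b\ge\hat\mu_b-r_b/2\ge\mu_a-r_a-r_b\ge\mu_a-4r_a$. Together with (2), this gives $\Delta\le4r_a$.

Each pair is thus played while doubtful in at most $16\alpha\ln T/\Delta^2+1$ good rounds. There are $N^2$ pairs with a non-spare arm. We charge regret $1$ to each good round in which such a pair is played while doubtful.

In every other good round, Lemma 2(ii) gives $U_{p,a}\ge\mu_p^\star$ for $a=m_t(p)$. Suppose $g=\mu^\star_p-\mu_{p,a}$ is positive. Then $g\ge\Delta$ by Proposition 1, and $g\le\frac32r_{p,a}$. This happens at most $9\alpha\ln T/(4g^2)+1$ times for arm $a$, at a total cost of at most $3\alpha\ln T/\Delta+1$. Summing over arms completes the proof. ∎

Appendix A extends this result to arms that also learn their preferences.

## 7 Lower Bounds

In this section rewards are Bernoulli and the platform starts with no data. Except in Theorem 4(b), algorithms do not know the horizon, and stability refers to (R2) with an arbitrary $\alpha\ge1$. An algorithm that is stable under (R1) is also stable under (R2) for large enough $\alpha$. We fix $\gamma\in(0,1)$, and constants in $O(T^{-\gamma})$ and $O(T^{1-\gamma})$ may depend on the market.

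A platform could try to preserve stability by keeping players ignorant. We first show that it cannot do so and still learn. The argument is a change of measure in the style of Lai and Robbins [16]. Let $n_e(T)$ count the plays of pair $e$ up to round $T$.

**Lemma 3.** *Let markets $\mu,\mu'$ differ only at $e=(p,a)$, with $|\mu_e-\mu'_e|\le\eta$ and $\mu'_e\in[\frac14,\frac34]$. Assume one of the following:*

*(i) under $\mu'$, arm $a$ is both $p$'s favorite and her optimal stable partner, and $R_p(T)=O(T^{1-\gamma})$;*

*(ii) the two markets have different optimal stable matchings, and in both the algorithm's recommendation after $T$ rounds is wrong with probability $O(T^{-\gamma})$.*

*Then under $\mu$, almost surely, $\liminf_T n_e(T)/\ln T\ge\gamma/(12\eta^2)$.*

*Proof.* Put $h=\lfloor\gamma\ln T/(12\eta^2)\rfloor$. In case (i), let $F=\{n_e(T)\le h\}$. In case (ii), let $F$ also require that the recommendation is correct for $\mu$. Then $\Pr_{\mu'}(F)=O(T^{-\gamma})$, by Markov's inequality for $T-n_e(T)$ in case (i).

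Draw all rewards in advance. The event $F$ depends on the rewards of $e$ only through the first $h$. Under $\mu'$, the likelihood ratio of one reward has second moment at most $1+\frac{16}3\eta^2\le e^{6\eta^2}$. By Cauchy–Schwarz,
$$\Pr\nolimits_\mu(F)\le\big(e^{6\eta^2h}\Pr\nolimits_{\mu'}(F)\big)^{1/2}=O(T^{-\gamma/4}).$$
In both cases it follows that $\Pr_\mu(n_e(T)\le h)=O(T^{-\gamma/4})$. Apply the Borel–Cantelli lemma along $T=2^j$ and use the monotonicity of $n_e$. ∎

Call a pair *low* if its mean is at most $0.1$. A low pair is *fresh* in a round if its upper bound is at least $1/3$. The strong law of large numbers gives two facts, each almost surely.

- **(F1)** If Lemma 3 applies to $e$, with $\mu_e\ge0.45$ and $\eta^2\le\gamma/(1200\alpha)$, then $L_e>1/3$ in all late enough rounds. Indeed, $\limsup r_e\le0.1$.
- **(F2)** Up to round $T$, a low pair is played while fresh at most $25\alpha\ln T+O(1)$ times. Indeed, once its sample mean stays below $2/15$, freshness requires $r\ge1/5$.

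### 7.1 The price of stability

**Theorem 3.** *Let $c=\gamma/45000$, $K\ge N\ge5$ and $0<\Delta\le c/(\alpha N)$. There is a market with gap at least $\Delta$ and a player $p$ with the following property. Every stable algorithm whose regret is $O(T^{1-\gamma})$ for all players in all markets satisfies*
$$\liminf_{T\to\infty}\frac{R_p(T)}{\ln T}\ge c\left(\frac{N^2}{\Delta^2}+\frac K\Delta\right).$$

*Proof.* Suppose first that $K>N^2/\Delta$. Let all arms prefer $p$ most. Give her one mean $1/2$ and $K-1$ means in $[\frac12-2\Delta,\frac12-\Delta]$. Give the other players any means that keep the gap at least $\Delta$. Raising one of $p$'s inferior means to $\frac12+\Delta$ meets Lemma 3(i) with $\eta=3\Delta$. Fatou's lemma gives $\liminf R_p(T)/\ln T\ge(K-1)\gamma/(108\Delta)$, which suffices. From now on let $K\le N^2/\Delta$.

***Step 1: the market.*** Let $n=\lfloor(N-1)/2\rfloor\ge N/3$. The players are $q_1,\dots,q_n$, $x_1,\dots,x_n$ and $v$. Their favorite arms, each with mean $1/2$, are the distinct arms $a_1,\dots,a_n$, $b_1,\dots,b_n$ and $s$, respectively. If $N$ is even, one more player has her own favorite arm, with mean $1/2$, and that arm prefers her most. The remaining means are distinct and satisfy:

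- $q_i$ values $s$ at $\frac12-\Delta$, $a_{i+1}$ at $\frac12-2\Delta$, and the other arms $a_j$ in $[\frac12-4\Delta,\frac12-3\Delta]$, with indices modulo $n$.
- $x_i$ values every $a_j$ in $[\frac12-2\Delta,\frac12-\Delta]$.
- All other pairs are low. Each of $v$'s best $N$ means is at least $\Delta$ from all her other means.

Every arm prefers $v$ least, and $b_i$ prefers $x_i$ most. Arm $a_j$ prefers $q_{j-1}$ most, then the other $q_i$ with $i\ne j$, then all the $x_i$, and then $q_j$. Hence $|A_{q_i}|\le3$ and $|A_{x_i}|=1$, so the gap is at least $\Delta$. In $m^\star$ everyone has her favorite arm.

***Step 2: many pairs must be sampled.*** Take any of the pairs $(q_i,s)$, $(q_i,a_j)$ with $j\ne i$, or $(x_i,a_j)$, and raise its mean to $\frac12+\Delta$. Deferred Acceptance then matches this pair. If its arm is $a_j$, then $q_j$ is rejected and moves to $s$. In all cases $v$ is rejected from $s$ and displaces nobody.

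So Lemma 3(i) applies with $\eta=5\Delta$. By (F1), all these pairs eventually have $L>1/3$. Let $y_t$ be the number of players $x_i$ matched to arms $a_j$ in round $t$. Almost surely,
$$\liminf_T\frac1{\ln T}\sum_{t\le T}y_t\ge\frac{\gamma n^2}{300\Delta^2}.$$
Let $f_t$ be the number of players $q_i$ on fresh low pairs. By (F2), $\limsup_T\sum_{t\le T}f_t/\ln T\le25\alpha nK\le75cn^2/\Delta^2$. Therefore
$$\liminf_T\frac1{\ln T}\sum_{t\le T}(y_t-f_t)\ge\frac{\gamma n^2}{600\Delta^2}.\tag{3}$$

***Step 3: they are sampled one at a time.*** Call $q_i$ *dissatisfied* if she holds a low pair that is not fresh. The players $q_i$ share only $n+1$ arms that are not low. So at least
$$y_t-f_t-1+\mathbb 1\{m_t(v)=s\}\tag{4}$$
of them are dissatisfied. In a late round, a dissatisfied $q_i$ forms a certified blocking pair with every $a_j$, $j\ne i$, that is held by one of $x_1,\dots,x_n$. She also forms one with $s$ if $v$ holds it.

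If $m_t(v)=s$, stability forbids dissatisfied players, so $y_t\le f_t$. Otherwise, either nobody is dissatisfied or $y_t\le1$. In all cases
$$y_t-f_t\le\mathbb 1\{m_t(v)\ne s\}.$$
Player $v$ loses at least $0.4$ in each round away from $s$, and her regret in a round is never negative. Inequality (3) and Fatou's lemma prove the theorem with $p=v$. ∎

For constant $\alpha$, Theorems 2 and 3 match up to a constant factor. When $K=N$, unrestricted exploration achieves $O(N\ln T/\Delta^2)$, for instance by Theorem 5 below with $k=N$.

### 7.2 When identification is possible

The arms' preferences contain a *cycle* if there are distinct players $p_1,p_2,p_3$ and distinct arms $a_1,a_2$ with
$$p_2\succ_{a_1}p_3\succ_{a_1}p_1\succ_{a_2}p_2.$$
Otherwise they are *acyclic*. Ergin [8] proved that for acyclic preferences, whatever the players' preferences, no matching other than $m^\star$ is at least as good as $m^\star$ for every player.

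The *margin* of a market is the largest $\rho$ such that changing each mean by less than $\rho$ leaves $m^\star$ unchanged. Unrestricted uniform sampling identifies $m^\star$ in $\tilde O(K/\rho^2)$ rounds, by stopping once all means inside the intervals give the same answer; see also [2].

**Theorem 4.** *If the arms' preferences are acyclic, Algorithm 2 is $\delta$-PCOS and Algorithm 3 has $M(T)=O(\alpha NK\ln T/\Delta^2)$. If they contain a cycle, the following hold over the markets with these arms' preferences.*

*(a) No stable algorithm recommends $m^\star$ after $T$ rounds with error probability $O(T^{-\gamma})$ in all markets. In particular, none has $M(T)=O(T^{1-\gamma})$ in all markets.*

*(b) Let $\delta<1/8$ and use (R1). There is no stable algorithm and finite function $\tau$ such that, for all $\rho>0$ and all markets with margin at least $\rho$, the algorithm returns $m^\star$ within $\tau(\rho)$ rounds with probability at least $1-\delta$.*

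*Proof.* In the acyclic case, Ergin's theorem turns the conclusion of Lemma 2(i) into $\hat m=m^\star$. The claims follow from Theorem 1 and the count of doubtful plays in the proof of Theorem 2.

Now take a cycle and a third arm $a_3$. For $0<|\varepsilon_i|\le0.05$, define the market $\mu(\varepsilon_1,\varepsilon_2,\varepsilon_3)$ by
$$\mu_{p_i,a_i}=\tfrac12\ \ (i\le3),\qquad\mu_{p_1,a_2}=\tfrac12+\varepsilon_1,\qquad\mu_{p_2,a_1}=\tfrac12+\varepsilon_2,\qquad\mu_{p_3,a_1}=\tfrac12+\varepsilon_3.$$
Every other player has her own arm with mean $1/2$, and all remaining pairs are low. If all $\varepsilon_i$ are negative, $m^\star$ is the matching $m'$ that gives everyone her favorite arm. Otherwise, Deferred Acceptance gives the matching $m''$ obtained from $m'$ by swapping the arms of $p_1$ and $p_2$. We use the following observation.

> (†) If $L_{p_1,a_2}$ and $L_{p_2,a_1}$ exceed $1/3$, then every potentially stable matching that contains $(p_3,a_1)$ also contains a fresh low pair of $p_1$ or $p_2$.

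Indeed, if $p_2$ holds a low pair that is not fresh, then $(p_2,a_1)$ is a certified blocking pair. If $p_2$ holds $a_2$, then $p_1$ holds a low pair. Unless it is fresh, $(p_1,a_2)$ is a certified blocking pair.

*(a)* Take $\varepsilon_1=\varepsilon_2=\varepsilon_3=-\eta/2$ with $\eta$ small. Flipping any one sign changes $m^\star$, so Lemma 3(ii) applies to all three perturbed pairs. By (F1), (F2) and (†),
$$n_{p_3,a_1}(T)\le50\alpha K\ln T+O(1)$$
almost surely. This contradicts Lemma 3 once $\gamma/(12\eta^2)>50\alpha K$. The statement about $M(T)$ follows by recommending a uniformly random past matching.

*(b)* Suppose such an algorithm exists. Choose $n_0$ so that (R1) is at most $0.05$ for all $n\ge n_0$. Choose $0<\eta\le0.05$ with $2\eta n_0\le\delta$, and put $T=\tau(\eta/2)$ and $h=T+2Kn_0$. Choose $0<\zeta\le\eta$ with $2\zeta h\le\delta$, and let $\mu=\mu(-\eta,-\eta,-\zeta)$.

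Let $B_1$ be the event that, within $T$ rounds, the algorithm does not return $m''$ and plays $(p_1,a_2)$ at most $n_0$ times. The market $\mu(\eta,-\eta,-\zeta)$ has margin at least $\eta/2$, so $B_1$ has probability at most $\delta$ there. Coupling the first $n_0$ rewards of this pair gives $\Pr_\mu(B_1)\le\delta+2\eta n_0\le2\delta$. The same bound holds for the analogous event $B_2$ for $(p_2,a_1)$.

So under $\mu$, with probability at least $1-6\delta$, the algorithm returns $m'$, the event $\mathcal E$ holds, and neither $B_1$ nor $B_2$ occurs. Then (†) applies after round $T$, and a low pair is fresh only before its $n_0$-th sample. Thus $(p_3,a_1)$ is played at most $h$ times in total.

Couple the first $h$ rewards of $(p_3,a_1)$. In $\mu(-\eta,-\eta,\zeta)$, the algorithm returns the wrong matching $m'$ with probability at least $1-7\delta>\delta$, a contradiction. ∎

**Remark 2.** Consider three goals: stable exploration, logarithmic player-optimal regret, and only $O(\ln T)$ truly unstable rounds. Centralized UCB [17] meets the first and third. Uniform exploration meets the second and third. Algorithm 3 meets the first and second. The last two together imply $M(T)=O(\ln T)$, so all three are compatible exactly for acyclic preferences.

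**Remark 3.** Theorem 4 does not follow from Example 1, which starts from an unfavorable state. Suppose the platform starts with no data and is told $\delta$ and the minimum gap. In that market it can play three long blocks, giving every arm its third, then second, then first choice. Every pair that could block is then unsampled, so this schedule is stable, and it learns all preferences.

## 8 Exploration with Few Blocking Agents

Call an algorithm *$k$-stable* if, in each round, some set of at most $k$ agents meets every certified blocking pair. These might be agents whom the platform compensates in that round.

**Theorem 5.** *Let $1\le k\le N$.*

*(a) Under (R1), there is a $k$-stable algorithm that, with probability at least $1-\delta$, returns $m^\star$ within $O(NK\ln(KN/(\delta\Delta))/(k\Delta^2))$ rounds. Under (R2) with $\alpha\ge6$, there is one with $M(T)=O(\alpha NK\ln T/(k\Delta^2))$.*

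*(b) Let $K=N$, with the parameters and market of Theorem 3. Every $k$-stable algorithm with $M(T)=O(T^{1-\gamma})$ in all markets has $\liminf_T M(T)/\ln T\ge cN^2/(k\Delta^2)$ in this market.*

*Proof.* *(a)* In each round, let $\pi_p$ sort by decreasing $L_{p,a}$, and let $m=DA(\pi)$. Call $m$ *confirmed* if, for every $p$, each arm ranked weakly above $m(p)$ has an interval disjoint from all her other intervals. In that case we return or play $m$. With valid intervals, Deferred Acceptance has then made the same proposals as under the true preferences, so $m=m^\star$. This is the stopping rule of [1].

Otherwise take a player $p$ who violates the condition. Let $a$ be her highest-ranked arm whose interval meets another. Let $b$ have the widest interval among $a$ and the arms that meet it.

With valid intervals, $r_{p,b}\ge\Delta/4$. To see this, note that the arms above $a$ are her true best arms. By Proposition 1, her best remaining arm $a'$ is in $A_p$. Since $L_{p,a'}\le L_{p,a}\le\mu_{p,a'}$, either $a'=a$ or their intervals meet. In both cases, two overlapping intervals of radius at most $r_{p,b}$ have means at least $\Delta$ apart.

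For $k=1$, move $b$ to the position of $a$ in $\pi_p$. This is consistent because $U_{p,b}\ge L_{p,a}$. Move $p$ to the top of $b$'s list, run Deferred Acceptance, and play the result. The run agrees with the original one until $p$ proposes to $b$, who then keeps her. So $(p,b)$ is sampled, and every certified blocking pair involves $b$.

For $k\ge2$, split all pairs into $O(NK/k)$ groups, each consisting of at most $\lfloor k/2\rfloor$ disjoint pairs. In each unconfirmed round, match the next group in cyclic order and run Deferred Acceptance on the other agents. Every certified blocking pair involves an agent of the group.

Let $h$ be a sample size beyond which the radius is below $\Delta/4$, up to round $T$ in the case of (R2). In both constructions, $O(NKh/k)$ rounds with valid intervals are unconfirmed. Under (R2), at most $3K$ rounds have invalid intervals in expectation. This gives both bounds.

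*(b)* Consider a late round in the proof of Theorem 3, and suppose $y_t-f_t\ge k+2$. By (4), at least $k+1$ players are dissatisfied. Also, at least $k+2$ arms $a_j$ are held by $x_1,\dots,x_n$. After any $k$ agents are removed, one such player and two such arms remain, and they contain a certified blocking pair. Hence
$$y_t-f_t\le(k+1)\,\mathbb 1\{m_t\ne m^\star\}.$$
The derivation of (3) did not use stability, so (3) and Fatou's lemma finish the proof. ∎

## 9 Conclusion & Future Work

A platform can learn to give every player her optimal stable reward without transfers and without ever overriding a certified blocking pair. We determined the optimal regret of doing so. What the platform gives up, unless the arms' preferences are acyclic, is the assurance that its matching is truly stable. One tolerated objector per round restores that assurance.

Our lower bounds cover algorithms that do not know the horizon, or whose stopping time is controlled by the margin. We have not determined whether a stable algorithm tuned to one fixed $\delta$, with no such control, can identify $m^\star$ in every market by ordering its experiments as in Remark 3. Decentralized and many-to-one versions of Algorithm 1 also remain open.

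## Appendix A. Learning on Both Sides of the Market

Suppose arms also learn from rewards in $[0,1]$, with intervals $[L_{a,p},U_{a,p}]$ of radius (R2). Say that $p$ is *certified above* $q$ at $a$ if $L_{a,p}>U_{a,q}$. A certified blocking pair now requires that $L_{p,a}>U_{p,m(p)}$, and that $a$ is unmatched or $p$ is certified above $m(a)$. Let $A_p$ be $p$'s best $N$ arms, and let $\Delta$ also be at most every gap between two means of an arm.

We modify Algorithms 1 and 3 in three places.

- Arms rank players by upper bounds, and Deferred Acceptance uses these rankings.
- A pair is in $D$ if the test in line 2 of Algorithm 3 holds for either of its agents.
- $\mathrm{next}(p)$ is the highest-ranked unsettled claimant of $m(p)$. It is undefined if there is none, or if a settled claimant is certified above her.

**Theorem 6.** *The modified algorithm is stable and satisfies the bound of Theorem 2, with $4K$ replaced by $6K$.*

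*Proof.* The invariant of Lemma 1 becomes the following. Each claimed arm is matched, ranks its partner above all unsettled claimants, and has no settled claimant certified above its partner. Settling preserves this, since a lower-ranked player is not certified above a higher-ranked one. Cycles preserve it by the definition of $\mathrm{next}$.

In a good round, an arm in a pair outside $D$ prefers its partner to all players it ranks lower. Steps 1 and 2 of Lemma 2 use the stability of $m_0$ only at non-spare arms, whose pairs are outside $D$. They are therefore unchanged. In Step 3, weaken (W2) for settled claimants: require only that they are not certified above $w(a)$.

In (∗), the player $q=w(a)$ is still an unsettled claimant. The highest-ranked unsettled claimant $p'$ has $U_{a,p'}\ge U_{a,q}$. By (W2), no settled claimant is certified above $p'$, so $\mathrm{next}(p)$ exists. This is all that line 5 needs.

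When a cycle is executed, $(p',a)\notin D$, so $a$ prefers $p'$ to every other unsettled claimant. This gives the rest of (∗). It also gives (W2) for unsettled players when the cycle is executed in $w$. For settled players, (W2) holds by the definition of $\mathrm{next}$.

Finally, a pair that is doubtful for its arm has radius at least $\Delta/4$, by the calculation in Theorem 2. There are twice as many intervals, so the expected number of bad rounds is at most $\sum_t\min\{1,4K^2/t^2\}\le5K$. The rest of the count is unchanged. ∎
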